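# Parallel Algorithms for Max-Flow and Approximate Min-Cost Flow on Directed Networks with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study flows in directed networks whose underlying graph excludes a fixed minor, with all numbers written in binary. On arbitrary networks, finding a maximum flow and approximating its minimum cost are both P-complete. We show that both problems are in deterministic NC when any minor is excluded, provided that a Robertson–Seymour decomposition of the graph is part of the input. This decomposition depends on the graph alone and can be found in sequential polynomial time. The maximum flow is exact. For nonnegative costs and inverse-polynomial $\varepsilon$, we find a flow of any prescribed feasible integer value that respects every bound exactly and costs at most $1+\varepsilon$ times the minimum. If, in addition, the lower bounds are zero and only edges leaving the source or entering the sink have costs, we compute the whole flow list exactly. The main tool is a procedure that removes a constant fraction of the sources of a network in one parallel round.

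## 1 Introduction

Let $G=(V,E)$ be a directed network with $n$ vertices, $m$ edges, a *source* $s$ and a *sink* $t$. Each edge $e$ has a *lower bound* $l(e)$, a *capacity* $u(e)$ and a *cost* $c(e)$. These are nonnegative integers written in binary. A *flow* is a real function $f$ on the edges that satisfies:

*capacity constraints*
$$l(e)\le f(e)\le u(e)\quad\text{for all } e\in E,$$

*conservation constraints*
$$\sum_{e\text{ enters }v}f(e)=\sum_{e\text{ leaves }v}f(e)\quad\text{for all } v\ne s,t.$$

Its *value* is the net amount entering $t$, and its *cost* is $\sum_e c(e)f(e)$. The *max-flow problem* asks for a flow of largest value. The *min-cost flow problem* asks for a cheapest flow of a given value. The minimum cost is a convex piecewise linear function of the value, and the *flow list* [3] records the length and slope of each piece.

An *NC algorithm* is deterministic and uses polylogarithmic time and polynomially many processors in the length of the input. We consider networks whose underlying undirected graph has no $K_h$ minor, for a constant $h\ge 3$. Every minor-closed class other than the class of all graphs satisfies this for some $h$.

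### 1.1 Previous Work

The max-flow problem is P-complete [12], and so is approximating the minimum cost of a maximum flow [26]. Known strongly polynomial algorithms for general networks have at best near-linear parallel time [17]. The difficulty comes from large numbers: with polynomially bounded data both problems are in NC, by the recent matching algorithm of Chatterjee, Ghosh, Gurjar, Raj and Thierauf [5].

For large numbers one can restrict the graph. Jain and Chandrasekharan [14] proposed this approach for min-cost flow, and applied tree contraction to the flow lists of Booth and Tarjan [3] on series-parallel networks. Their paper is our starting point, but we do not use its results. (The distributive law in its Lemma 2.2 holds for flow values but not for costs, since it charges the distributed subnetwork twice.)

For max-flow with arbitrary capacities, NC algorithms are known on planar networks [15], on planar networks with prescribed supplies and demands [22], and on networks of bounded treewidth [13]. The closest result to ours is by Eppstein and Vazirani [10], who cover networks excluding a minor that can be drawn with one crossing. Such networks are assembled from planar graphs and graphs of bounded treewidth. Sankowski [25] handles planar networks with many sources and sinks, for polynomially bounded capacities.

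A general excluded minor also permits surfaces, vortices and apex vertices. A *$k$-piece* is a graph $J=J_0\cup J_1\cup\dots\cup J_p$, with $p\le k$, that satisfies the following rules.

1. $J_0$ is cellularly embedded in a connected surface of Euler genus at most $k$. Parallel edges are allowed, and loops are not.
2. There are $p$ special faces, bounded by disjoint cycles called *rims*. All other faces are triangles.
3. The graphs $J_1,\dots,J_p$, called *vortices*, are pairwise disjoint. Vortex $J_i$ meets $J_0$ exactly in the vertices $v_1,\dots,v_\ell$ of the $i$th rim, listed in cyclic order. It has a path decomposition $Q_1,\dots,Q_\ell$ with $v_j\in Q_j$ and $|Q_j|\le k$.

A *$k$-decomposition* of $G$ is a rooted tree decomposition with the following data for each bag $V_\tau$: a set $Z_\tau$ of at most $k$ *apex* vertices, and a $k$-piece containing $G[V_\tau]-Z_\tau$. For each child $\tau'$ of $\tau$, the set $(V_\tau\cap V_{\tau'})\setminus Z_\tau$ must lie in one bag of a vortex or in one triangular face.

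**Theorem 1.1 (Robertson and Seymour [24]; see [8] for this form)** *For every $h$ there is a $k$ such that every $K_h$-minor-free graph has a $k$-decomposition.*

We have completed the usual embeddings by adding rims and triangulating. The added vertices and edges carry no capacity. A decomposition can be computed sequentially in polynomial time [18].

### 1.2 Discussion and Merits of This Work

As [14] does with the series-parallel decomposition tree, we assume that the decomposition is given. Under this assumption we prove the following.

- **Max-flow is in NC for every excluded minor** (Theorem 3.6). Lower bounds and any number of sources and sinks are allowed. The only minor-closed class left out is the class of all graphs, where the problem is P-complete.
- **Min-cost flow has an NC approximation scheme** for nonnegative costs (Theorem 4.1). Only the cost is approximated. The bounds and the value are met exactly.
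- **The flow list can be computed exactly in NC** when lower bounds are zero and only edges leaving $s$ or entering $t$ have costs (Theorem 4.2).

Three steps need no decomposition. Lemma 2.1 improves a feasible flow at all scales at once. Lemma 2.2 recovers a flow from cut values. Theorem 3.4 reduces arbitrarily many terminals to a constant number.

Several ideas are borrowed. Cuts as dual curves with homology constraints appear in [4]. Routing along edges of abundant capacity comes from [23], and rounding a residual network at a single scale is used in [6]. Reducing the number of sources in rounds recalls the evaluation of planar monotone circuits [7]. Section 3.3 follows the method of [10, 13].

We do not compute the decomposition in NC, and we do not solve min-cost flow exactly for arbitrary costs. The processor bounds are polynomials whose degree depends on $h$.

## 2 Flows and Cuts on Arbitrary Networks

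It is convenient to use an undirected graph with integer capacities $u(y,z)\ge0$ on the two *arcs* $(y,z)$ and $(z,y)$ of each edge. Write $u(X,Y)$ for the total capacity from $X$ to $Y$, and put $\kappa(X)=u(X,V\setminus X)$. Then
$$\kappa(X)+\kappa(Y)=\kappa(X\cup Y)+\kappa(X\cap Y)+u(X\setminus Y,Y\setminus X)+u(Y\setminus X,X\setminus Y).\tag{1}$$

A *pseudoflow* is a function $x$ with $x(y,z)=-x(z,y)\le u(y,z)$. Its *residual capacities* are $u-x$. It is a *$\beta$-flow* if its net outflow at each vertex $y$ is $\beta(y)$. A $\beta$-flow exists exactly when $\beta(V)=0$ and $\kappa(X)\ge\beta(X)$ for all $X$.

A *cut problem* asks for the minimum of $\kappa(X)-\beta(X)$ over $X\subseteq V$, for integer *weights* $\beta$. A weight of large magnitude forces a vertex into or out of $X$. The minimizers are closed under union, by (1). We can find the largest one by forcing each vertex into $X$, in parallel, and comparing the values.

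We use the following theorem of [5]: a minimum-weight perfect matching in a bipartite graph with polynomially bounded weights can be found in NC. By the standard reduction, min-cost flow with polynomially bounded integer data is in NC. In particular, a rational flow with integer net outflows can be *rounded* in NC, each edge value going to its floor or ceiling and the net outflows staying fixed. We also use NC algorithms for paths, spanning forests, linear algebra [1] and maximal independent sets [20].

### 2.1 Improving a Feasible Flow

**Lemma 2.1** *Consider a min-cost flow problem on any directed network, with zero lower bounds, prescribed net outflows, nonnegative costs and rational data. Suppose we are given a feasible solution of cost at most $C$ and a positive integer $K$. Then we can find a feasible solution of cost at most $\mathrm{OPT}+C/K$, in time polylogarithmic and with processors polynomial in $K$ and the input length.*

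**Proof:** Assume that $C$ and some cost are positive. Put $\eta=C/(4m^2K)$, and let $L$ be the least power of two with $L\ge\log_2m+3$. Let $j_0$ be the largest integer with $2^{j_0}\max_e c(e)\le\eta$. Starting from the given solution $x$, repeat these steps.

**I.1** For every integer $j$ with $j_0\le j\le\log_2\max_e u(e)$, form a network $N_j$ from the residual network of $x$. Keep a residual edge with capacity $R$ and signed cost $c$ if $2^j|c|\le C$. Give it capacity $\min\{m,\lfloor R/2^j\rfloor\}$ and cost $\lceil 2^jc/\eta\rceil$.

**I.2** Find an integer min-cost circulation $y_j$ in each $N_j$. The data are polynomially bounded.

**I.3** Add $\frac1L\sum_j2^jy_j$ to $x$.

On a residual edge of capacity $R$, the term $2^jy_j$ is at most $\min\{m2^j,R\}$, and it vanishes if $2^j>R$. These terms sum to at most $(\log_2m+3)R$, so $x$ stays feasible. Costs were rounded up, so the cost of $x$ does not increase.

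Let $x^*$ be optimal, and let $\Delta=c(x)-c(x^*)$. Decompose $x^*-x$, without cancellation on any edge, into at most $m$ simple residual cycles $\Gamma$ with amounts $\alpha_\Gamma$. Each has $c(\Gamma)\le0$, because $x^*$ is optimal. Every edge $e$ of $\Gamma$ satisfies $c(e)\alpha_\Gamma\le c(e)\max\{x(e),x^*(e)\}\le C$.

Hence the cycles with $2^j\le\alpha_\Gamma<2^{j+1}$, each taken with one unit, form a feasible circulation in $N_j$. Rounding adds at most $m\eta$ to the true cost of each. A cycle with $\alpha_\Gamma<2^{j_0}$ has $|\alpha_\Gamma c(\Gamma)|\le m\eta$. Therefore
$$c\Big(\sum_j2^jy_j\Big)\le\sum_\Gamma\Big(\tfrac12\alpha_\Gamma c(\Gamma)+m\eta\Big)\le-\frac\Delta2+\frac{C}{4K}.$$
While $\Delta\ge C/K$, an iteration multiplies $\Delta$ by at most $1-1/(4L)$. So $O(L\log(2K))$ iterations suffice. ♣

### 2.2 Obtaining Flows from Cuts

**Lemma 2.2** *Let $\beta$ be integral, and suppose that a $\beta$-flow exists. Suppose that for all adjacent $y,z$ we are given*
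$$\sigma(y,z)=\min\{\kappa(X)-\beta(X): y\in X,\ z\notin X\}.$$
*Then an integer $\beta$-flow can be found in NC.*

**Proof:** In the residual network of any $\beta$-flow $x$, the maximum flow from $y$ to $z$ has value $\sigma(y,z)$. The part of it that avoids the edge $yz$ is $\sigma(y,z)-u(y,z)+x(y,z)$. So the least value of $x(y,z)$ over all $\beta$-flows is
$$\max\{-u(z,y),\ u(y,z)-\sigma(y,z)\}.$$
Orient each edge $e$ arbitrarily. We now know its exact range $[a_e,a_e+w_e]$. Fix the values on the edges with $w_e=0$.

Let $x^\circ$ be the average of $2m$ $\beta$-flows that attain all the endpoints of these ranges. We do not compute $x^\circ$. Its values lie in the intervals
$$I_e=\Big[a_e+\frac{w_e}{2m},\ a_e+w_e-\frac{w_e}{2m}\Big].$$

Take a maximum-weight spanning forest, for the weights $w_e$, of the edges with $w_e>0$. Set $x(e)=a_e$ outside the forest. Choose the values on the forest to give net outflows $\beta$, ignoring capacities. Then $x-x^\circ$ is a circulation. No edge in the fundamental cut of a forest edge $e$ has weight above $w_e$, so $|x(e)-x^\circ(e)|\le mw_e$ on every edge.

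Now minimize $\sum_{w_e>0}\operatorname{dist}(x(e),I_e)/w_e$ subject to the net outflows $\beta$. This is a min-cost flow problem with nonnegative costs. Each edge is replaced by a free edge for $I_e$ and two edges of cost $1/w_e$ for the deviations. The optimum is $0$, and our solution costs at most $m^2$. Lemma 2.1 lowers the cost to at most $1/(2m)$, which puts every $x(e)$ in its range. Round the result. ♣

**Lemma 2.3** *Let $B$ and $R$ be disjoint vertex sets. Let $q$ be a rational pseudoflow that saturates every arc leaving a vertex of $B$ and has nonnegative net outflow at every vertex outside $R$. Then we can find in NC an integer pseudoflow that saturates the same arcs and has zero net outflow at every vertex outside $B\cup R$.*

**Proof:** Consider the arcs on which $q$ is positive. None of them enters a vertex of $B$. Let $\mathrm{out}(y)$ be the total on those leaving $y$. Place mass $\mathrm{out}(i)$ at each $i\in B$. Let the mass move along these arcs in proportion to $q$, stopping when it reaches $R$.

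By induction on the number of moves, the total mass visiting a vertex $y\notin R$ is at most $\mathrm{out}(y)$. So the total mass crossing an arc is at most its $q$-value, with equality on arcs leaving $B$. The totals are finite, so on the vertices reached they solve a nonsingular linear system. Solve it, and round with $B\cup R$ regarded as one vertex. ♣

## 3 Max-Flow on Networks with an Excluded Minor

### 3.1 Eliminating Sources

Let $H$ be a network with vertex set $V$, a sink $t$, and a set $T$ of sources of unlimited supply. Assume that $H-t$ has no $K_h$ minor and that arcs leaving $t$ have capacity zero. In this subsection $n$ is the current number of vertices of $H$. We want
$$\nu=\min\{\kappa(S):T\subseteq S\subseteq V-t\}.$$
A *query* is a cut problem on the current network with only a constant number of nonzero weights. We describe a round that uses queries to reduce $|T|$ by a constant factor.

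Let $S^*$ be the largest minimizer in the definition of $\nu$. By (1),
$$Y\subseteq V-t\ \text{ and }\ \kappa(Y)\le\kappa(Y\cap S^*)\quad\Longrightarrow\quad Y\subseteq S^*.\tag{2}$$
Given connected subsets of $S^*$, each containing a source, we *absorb* them by contracting each component of their union to a source. This preserves $\nu$.

**II.1** Delete the vertices that cannot reach $t$ along arcs of positive capacity. This preserves $\nu$. If no source remains, stop. From now on every nonempty $X\subseteq V-t$ has $\kappa(X)\ge1$.

**II.2** For each source $i$, find the largest minimizer of $\kappa$ among subsets of $V-t$ containing $i$. It is connected, since any further component would add positive capacity. It lies in $S^*$ by (2). Absorb these sets. Call a resulting source $i$ *active* if it contains only one old source, and put $b_i=\kappa(\{i\})$.

**II.3** For each pair $i,j$ of active sources, minimize $\kappa$ among subsets of $V-t$ containing both. If the minimum is below $b_i+b_j$, the minimizer is connected, and it lies in $S^*$ by (2). Absorb all such minimizers. The sources so formed are not active.

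Let $A$ be the set of sources that are still active, and put $W=V\setminus(A\cup\{t\})$. Thus inactive sources belong to $W$. For all $X\subseteq V-t$ and $I\subseteq A\cap X$,
$$\kappa(X)\ge b(I)\ \text{ if }|I|\le2,\qquad \kappa(X)>b(I)\ \text{ if }|I|\le1\text{ and }X\ne I.\tag{3}$$
Define the *scale* of a vertex $z\ne t$ by
$$r(z)=\min\{\kappa(X)-b(I):\ z\in X\subseteq V-t,\ I\subseteq A\cap X,\ |I|\le1\}.$$
By (3), $r=0$ on $A$ and $r\ge1$ on $W$.

Call a pseudoflow *admissible* if it saturates every arc leaving a vertex of $A$. Its *excess* $\mathrm{ex}(y)$ is its net inflow at $y$ if $y\in W$, and is defined to be $0$ on $A$. The next lemma combines the flows of the individual sources so that each excess is comparable to the local scale.

**Lemma 3.1** *Using queries, we can find in NC an admissible pseudoflow $p$ with $|\mathrm{ex}(y)|\le2n\,r(y)$ for all $y\in W$.*

**Proof:** For $i\in A$, (3) shows that there is a pseudoflow $g_{\{i\}}$ with net outflow $b_i$ at $i$, $-b_i$ at $t$, and zero elsewhere. Find it by Lemma 2.2. Put $g_\emptyset=0$. Under $g_I$, the residual capacity leaving $X\subseteq V-t$ is $\kappa(X)-b(I\cap X)$.

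List $V-t$ as $z_1,z_2,\dots$ in nondecreasing order of scale. Let $(X_a,I_a)$ attain $r_a=r(z_a)$, with $X_a=I_a=\{z_a\}$ when $z_a\in A$. Write $g_a=g_{I_a}$. Let $a(y)$ be the least $a$ with $y\in X_a$, and put $a(t)=\infty$.

We have $r(y)=r_{a(y)}$. Indeed, $y\in X_a$ implies $r(y)\le r_a$, and $y$ belongs to its own set. Define
$$p(y,z)=\begin{cases}g_a(y,z)&\text{if }a(y)=a(z)=a,\\ u(y,z)&\text{if }a(y)<a(z).\end{cases}$$
The active sources come first in the list. By (1) and (3), there is no capacity between two of them. So $p$ is admissible.

Let $y\in W$ and $a=a(y)$. The net inflow of $g_a$ at $y$ is zero. It therefore suffices to show that $p$ and $g_a$ differ by at most $2r_a$ on each edge $yz$. They agree if $a(z)=a$. If $a(z)>a$, the difference is the $g_a$-residual capacity of an arc leaving $X_a$, which is at most $r_a$.

Suppose that $a'=a(z)<a$. Then $z\in X_{a'}$ and $y\in X_a\setminus X_{a'}$, and the difference is the $g_a$-residual capacity of $(z,y)$. If $I_{a'}\subseteq I_a$, the whole residual capacity leaving $X_{a'}$ is at most $r_{a'}\le r_a$.

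Otherwise $I_a$ and $I_{a'}$ are disjoint, and (3) gives $\kappa(X_a\cup X_{a'})\ge b(I_a)+b(I_{a'})$. By (1),
$$\kappa(X_a\cap X_{a'})+u(X_a\setminus X_{a'},X_{a'}\setminus X_a)+u(X_{a'}\setminus X_a,X_a\setminus X_{a'})\le r_a+r_{a'}\le 2r_a.$$
If $z\in X_a$, then $(z,y)$ leaves $X_a\cap X_{a'}$, and the first term bounds its residual capacity. If $z\notin X_a$, its residual capacity is at most $u(z,y)+u(y,z)$, which the other two terms bound. ♣

**II.4** For admissible pseudoflows put
$$\Phi=\sum_{y\in W}\frac{\max\{\mathrm{ex}(y),0\}}{r(y)}.$$
Minimizing $\Phi$ is a min-cost flow problem with nonnegative costs. Fix the values on the edges at $A$. For each $y\in W$, add an edge from $y$ to $t$ of cost $1/r(y)$ and a free edge from $t$ to $y$, both with sufficiently large capacity. Since $\Phi(p)\le2n^2$, Lemma 2.1 gives an admissible $q$ with $\Phi(q)\le\min\Phi+n^{-8}$.

Excesses and residual capacities now refer to $q$. No arc leaving a vertex of $A$ has positive residual capacity. If $\bar\kappa(X)$ is the residual capacity leaving $X\subseteq V-t$, then
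$$F(X):=\kappa(X)-b(A\cap X)=\bar\kappa(X)-\mathrm{ex}(X).\tag{4}$$

For $z\in W$, call an arc *$z$-wide* if its residual capacity exceeds $n^{-3}r(z)$. Let $Y(z)$ be the set reachable from $z$ along such arcs. An *outlet* for $z$ is either $t$ or a vertex with excess below $-n^{-3}r(z)$. Call $z$ *stuck* if $\mathrm{ex}(z)>n^{-4}r(z)$.

**Lemma 3.2** *Let $z\in W$.*

1. *If $Y(z)$ contains no outlet for $z$, it contains at least two active sources.*
2. *If $z$ is stuck, then $Y(z)$ contains no outlet for $z$, and $Y(z)\subseteq S^*$.*

**Proof:** (1) By (4), $F(Y(z))\le(n^2+n)n^{-3}r(z)<r(z)$. The definition of $r(z)$ rules this out if $|A\cap Y(z)|\le1$.

(2) Put $\delta=n^{-7}r(z)$. Let $Y'\supseteq Y(z)$ be the set reachable from $z$ along arcs of residual capacity above $\delta$. Suppose that $Y'$ contained $t$ or a vertex of excess below $-\delta$. Sending $\delta$ units there from $z$ would keep $q$ admissible and lower $\Phi$ by $n^{-7}$, contrary to Step II.4. So $Y(z)$ contains no outlet, and
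$$F(Y')\le n^2\delta-\mathrm{ex}(Y').$$

Put $X=Y'\cap S^*$, and suppose that $Y(z)\not\subseteq X$. Then either $z\notin X$, or a $z$-wide arc leaves $X$. In both cases,
$$F(X)=\bar\kappa(X)+\mathrm{ex}(Y'\setminus X)-\mathrm{ex}(Y')>(n^3-n)\delta-\mathrm{ex}(Y')\ge F(Y').$$
Since $A\subseteq S^*$, the sets $X$ and $Y'$ contain the same active sources. So $\kappa(X)>\kappa(Y')$. By (2) we get $Y'\subseteq S^*$, that is, $X=Y'$. This is a contradiction. ♣

The stuck vertices will be absorbed. The other positive excesses are small enough to be routed simultaneously, but we must keep them away from many of the sources. This is where the excluded minor is used.

By Mader's theorem [21], there is a $d=d(h)$ such that every $K_h$-minor-free graph has average degree at most $d$. Let $A'$ consist of the active sources that lie in no $Y(z)$ with $z$ stuck.

**Lemma 3.3** *We can find in NC a set $B\subseteq A'$ with $|B|\ge|A'|/(4d+2)$ such that, for every $z\in W$, the set $Y(z)$ contains an outlet for $z$ or a source in $A\setminus B$.*

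**Proof:** Work in the residual network with $t$ deleted. Let $\omega(y)$ be the largest bottleneck capacity of a path from $y$ to $A$, with $\omega=\infty$ on $A$.

For $y\in W$ with $\omega(y)>0$, take a path with fewest arcs from $y$ to a vertex of larger $\omega$, using only arcs of residual capacity at least $\omega(y)$. Make the next vertex on this path the parent of $y$. Passing to the parent either increases $\omega$, or preserves $\omega$ and decreases this distance. We obtain a forest rooted at $A$, in which the path from $y$ to its root has bottleneck at least $\omega(y)$.

Contract each tree to its root, and keep only the roots in $A'$. The resulting simple graph is a minor of $H-t$. At least half of its vertices have degree at most $2d$. Let $B$ be a maximal independent set among those vertices. It has the stated size.

Suppose that $Y(z)$ has no outlet for $z$. By Lemma 3.2, there is a $z$-wide path from $z$ to an active source other than the root of $z$. Every vertex on this path has $\omega>n^{-3}r(z)$, so its root lies in $Y(z)$. The root changes along some arc of the path. Thus $Y(z)$ contains the roots of two adjacent trees, and these cannot both be in $B$. ♣

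**II.5** For each $z\in W$ that has positive excess and is not stuck, send $\mathrm{ex}(z)$ along a simple $z$-wide path to an outlet or to $A\setminus B$. Do this for all such $z$ at once. There are at most $n$ paths. Each uses less than a $1/n$ fraction of the residual capacity of each of its arcs. The same holds for the deficit at its end, if it ends at an outlet in $W$. So we obtain a pseudoflow in which only stuck vertices of $W$ have positive excess. No path meets $B$.

**II.6** Absorb the sets $Y(z)$ of all stuck vertices, as Lemma 3.2 permits. Apply Lemma 2.3 to $B$, with $R$ consisting of $t$ and all other sources. The result is an integer pseudoflow $x$ that is conserved outside $T\cup\{t\}$ and saturates every arc leaving $B$.

**II.7** Replace the capacities by the residual capacities of $x$, and reset those of arcs leaving $t$ to zero. This lowers $\nu$ by exactly the net inflow of $x$ at $t$, which we add to a running total.

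The sources in $B$ now have no outgoing capacity, so the next Step II.1 deletes them. Every source outside $A'$ was formed from at least two old sources. If there were $k_0$ sources after Step II.1, the next round therefore has at most
$$\frac{k_0-|A'|}2+|A'|-|B|\le\Big(1-\frac1{4d+2}\Big)k_0.$$
After $O(d\log n)$ rounds no source remains, and the running total is the original $\nu$. The total capacity never increases, so all numbers have polynomial length.

**Theorem 3.4** *Let $\mathcal G$ be a class of $K_h$-minor-free graphs, possibly supplied with additional data. Suppose that, for every fixed bound on the number of nonzero weights, cut problems on $\mathcal G$ are in NC. Then all cut problems on $\mathcal G$ are in NC.*

**Proof:** Take a cut problem on $G\in\mathcal G$. For each $y$ with $\beta(y)>0$, attach a new source of degree one by an arc of capacity $\beta(y)$ into $y$. For each $y$ with $\beta(y)<0$, add an arc of capacity $-\beta(y)$ from $y$ to a new sink $t$. The optimum is $\nu$ minus the sum of the positive weights. We compute $\nu$ by the rounds above.

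A query can be answered by cut problems on $G$ itself. Simulate deletions by zero capacities and contractions by large capacities. An added vertex of degree one contributes nothing if its weight is zero. Otherwise it can be minimized out, changing only its neighbor's weight and an additive constant.

Try both sides for $t$. If $t\in X$, the edges at $t$ contribute nothing. If $t\notin X$, they act as negative weights on the neighbors of $t$, and the number of these neighbors never grows. So each query has $O(1)$ positive weights, and only $O(1)$ more negative weights than the original problem.

The hypothesis thus gives an NC algorithm for problems with $O(1)$ negative weights and arbitrarily many positive ones. Complementing $X$ and reversing the arcs gives one for $O(1)$ positive weights and arbitrarily many negative ones. Use the latter to answer the queries for an unrestricted problem. ♣

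### 3.2 Cuts on a Surface with Vortices

**Lemma 3.5** *For fixed $k$, cut problems with a bounded number of nonzero weights on a given $k$-piece are in NC.*

**Proof:** Let $N$ be the size of the piece $J$. Assign each capacity either to $J_0$ or to a vortex that contains its edge. We describe the cut by curves on the surface, and then join the curves to the vortices by dynamic programming.

*(1) Signatures.* The *anchors* are a fixed vertex $o$ of $J_0$, one vertex of each rim, and the vertices of $J_0$ with nonzero weight. Try in parallel all assignments $\chi$ of $0$ or $1$ to the anchors, where $1$ means membership in $X$. For each assignment, the weights in $J_0$ contribute a constant.

Choose in $J_0$ a simple path from $o$ to each anchor. By linear algebra, also choose at most $k$ directed fundamental cycles that, together with the face boundaries, span the rational cycle space of $J_0$.

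A multiset of arcs of $J_0$ defines an antisymmetric function $\varphi$. Here $\varphi(y,z)$ is the multiplicity of $(y,z)$ minus that of $(z,y)$. The *signature* of the multiset is the vector of the sums of $\varphi$ along the chosen paths and cycles. The *target signature* has entry $0$ for each cycle and $\chi(o)-\chi(v)$ for the path to anchor $v$. We keep only signatures with entries in $[-N,N]$. There are polynomially many.

*(2) Strips.* Two arcs on different sides of a triangular face are *linked* through that face if they have the same tail or the same head. A *strip* is a sequence of arcs in which consecutive arcs are linked, and each inner arc uses its two different faces for its two links. An *open* strip begins and ends on rim edges. A *closed* strip is cyclic. The cost of a strip is the sum of its capacities. These definitions do not require the surface to be orientable.

A set $X$ cuts zero or two sides of each triangle. Hence the arcs of $J_0$ leaving $X$ split into strips, which can be drawn as disjoint curves. The $\varphi$ of any open or closed strip sums to zero around every triangle.

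Use $O(\log N)$ rounds of $(\min,+)$ squaring on triples consisting of an arc, a face and a signature. This gives the least cost found for an open strip with each choice of end arcs and signature. Further squaring gives the same for families of closed strips with each total signature. Every entry is the cost of an actual strip or family. Every strip or family that uses each edge at most once is among the candidates.

*(3) The dynamic program.* In each vortex, add $v_{j+1}$ to $Q_j$ for $j<\ell$, and add $v_1$ to every bag. Each bag now contains both ends of its own rim edge $v_jv_{j+1}$, with indices taken cyclically. Concatenate the bag sequences of all vortices, and call their indices *positions*. Charge each vortex capacity, and each weight outside $J_0$, to one bag containing it.

A *label* for a position is a subset of its bag that agrees with $\chi$. Its cost is the value of the terms charged to that bag. Labels of consecutive positions must agree on their common vertices. A labelled position is *open* if its label contains exactly one end of its rim edge. It then specifies the arc leaving that end.

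A *state* consists of:

- a set $P$ of positions that is a union of at most $k_1$ intervals, for a constant $k_1$ fixed below;
- labels at the ends of the maximal intervals of $P$;
- a signature.

Its entry is the least cost found so far of labelling $P$ and pairing the open positions of $P$ by open strips with this total signature.

Initialize the entries for single positions that are not open, and for pairs of open positions joined by a strip. In a round, combine all pairs of states that have disjoint position sets and compatible labels and whose union is again a state. Costs and signatures add. Run $O(\log N)$ rounds. Finally, add closed strips to the entries for the set of all positions so as to reach the target signature, and take the minimum. If there are no vortices, use closed strips alone.

*(4) The result is at least the optimum.* Take any solution represented by the computation. Its $\varphi$ sums to zero around each triangle. On each rim, $\varphi$ is the difference function of the labels, so it also sums to zero around that rim. It sums to zero around the chosen cycles as well.

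Hence $\varphi(y,z)=\pi(y)-\pi(z)$ for an integer function $\pi$ with $\pi(o)=\chi(o)$. The chosen paths force $\pi=\chi$ on the anchors. So $\pi$ agrees with the labels on all rims.

Let $X$ consist of the vertices of $J_0$ with $\pi\ge1$ and the vortex vertices selected by the labels. An arc of $J_0$ leaving $X$ has $\varphi\ge1$, so it occurs in some strip. The value of $X$ is therefore at most the computed cost.

*(5) The result is at most the optimum.* Take an optimal $X$, with its labels and strips. Form a graph on the positions by joining consecutive positions and adding a chord for each open strip. Apart from at most $k$ edges between different vortices, this graph is drawn on the surface without crossings.

In that drawing, put a new vertex in each special face and join it to all positions on its rim. Every component now has diameter $O(k)$. Graphs of bounded Euler genus and bounded diameter have bounded treewidth [9]. So our graph has bounded treewidth.

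Contract the chords. The resulting graph has degree at most four. By [2], it has a binary tree decomposition of bounded width and depth $O(\log N)$. Build up its vertex set from the leaves. At each node, unite the sets of the children, and then add one at a time the vertices whose highest bag is at this node.

All outside neighbors of a set so formed lie in one bag, so only boundedly many edges leave the set. It therefore corresponds to at most $k_1$ intervals of positions, for a constant $k_1$ depending on $k$. It also contains either both ends of each chord or neither. This is a derivation of $X$ in the dynamic program, of depth $O(\log N)$. Its partial signatures lie in $[-N,N]$, because the strips of $X$ use each edge at most once. ♣

### 3.3 Combining the Pieces

Every $k$-piece excludes a complete minor whose order depends only on $k$ [16]. Theorem 3.4 and Lemma 3.5 therefore solve *all* cut problems on $k$-pieces in NC. It remains to traverse the decomposition tree.

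Take a cut problem on a graph with a $k$-decomposition. Charge each capacity and each weight to the highest node whose bag contains it. The intersection of a bag with its parent's bag is its *boundary*, and has bounded size. To *solve* a subtree is to find, for each assignment to its boundary, a minimizer of the terms charged within it.

Partition the tree into heavy paths, each continuing into a child with the most descendants. A path from the root leaves a heavy path $O(\log n)$ times. So it suffices to solve the subtree at the top of a heavy path in NC, given solutions for all subtrees hanging off that path.

At each node $\tau$ of the path, try all assignments to $Z_\tau$, to its boundary, and to the boundary of the next node. Edges at apex vertices become weights and constants. Group the remaining children by the vortex bag or triangle at which they attach.

**A vortex bag.** We know a minimizer for the group under each of the at most $2^k$ assignments to the bag. Identify those inner vertices of the group that lie on the same side in all these minimizers, as in [13]. This preserves each minimum and leaves at most $2^{2^k}$ inner vertices. Add them to that bag.

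**A triangle.** The minimum for the group is a submodular function of three Boolean variables $x_1,x_2,x_3$. It can be represented with one new vertex inside the triangle [19], as follows. Write the function as a multilinear polynomial. If its cubic coefficient is $-\alpha\le0$, use
$$-\alpha x_1x_2x_3=\min_{w\in\{0,1\}}\alpha w(2-x_1-x_2-x_3).$$
All quadratic coefficients are then nonpositive, and each quadratic term is an arc together with a weight. If the cubic coefficient is positive, first complement the variables.

These replacements give a $k'$-piece, where $k'$ depends only on $k$. Solve its cut problem, with the boundary vertices forced. Minimizing over the assignments to $Z_\tau$ gives a constant-size matrix indexed by the assignments to the two boundaries. Inconsistent assignments get the entry $\infty$.

Multiply these matrices along the path in the $(\min,+)$ semiring, using a balanced binary tree. Trace back the minimizing choices, and extend them by the stored minimizers. This solves the subtree. Hence all cut problems on $G$ are in NC.

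Finally, return to the flow problem of Section 1. Subtract the lower bounds and merge parallel edges. Flows of value $\lambda$ correspond to $\beta$-flows with $\beta=\beta_0+\lambda(\mathbf 1_s-\mathbf 1_t)$, where $\beta_0(y)$ is the net inflow of the lower bounds at $y$. Four cut problems, one for each placement of $s$ and $t$, determine the interval of feasible $\lambda$. Lemma 2.2 then gives a flow, which we distribute over parallel edges by prefix sums. This proves our main theorem.

**Theorem 3.6** *Fix $h$, and let $k$ be as in Theorem 1.1. Suppose we are given a $K_h$-minor-free directed network, with integer lower bounds and capacities in binary, together with a $k$-decomposition. Then in NC we can decide feasibility, compute the minimum and maximum flow values, and find an integer flow of any integer value between them.*

Many sources and sinks, with or without limits on their supplies and demands, are covered too. Add a common source and a common sink as apex vertices of every bag.

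## 4 Min-Cost Flow and Flow List Computations

### 4.1 Approximating the Minimum Cost

**Theorem 4.1** *Take a network and decomposition as in Theorem 3.6, with nonnegative integer costs in binary. Given a feasible integer value $\lambda$ and $0<\varepsilon\le1$, we can find a rational flow of value exactly $\lambda$ whose cost is at most $1+\varepsilon$ times the minimum. The time is polylogarithmic, and the number of processors polynomial, in the input length and $1/\varepsilon$.*

**Proof:** Subtract the lower bounds. Their cost is a nonnegative constant, so it suffices to approximate the remaining optimum $\mathrm{OPT}$.

For a number $D$, lower the capacity of each edge of positive cost to $\min\{u(e),\lfloor D/c(e)\rfloor\}$. Test feasibility by Theorem 3.6 for $D=0,1,2,4,\dots$ in parallel, up to the first power of two above $\sum_e c(e)u(e)$. Take the least feasible $D$ and a corresponding flow. This flow costs at most $mD$, so it is optimal if $D=0$.

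An optimal integer flow satisfies the lowered capacities whenever $D\ge\mathrm{OPT}$. Hence $D\le2\,\mathrm{OPT}$. Restore the capacities, and apply Lemma 2.1 with $C=mD$ and $K=\lceil2m/\varepsilon\rceil$. ♣

### 4.2 Obtaining Flow Lists in Parallel

**Theorem 4.2** *Take a network and decomposition as in Theorem 3.6, with zero lower bounds and nonnegative integer costs in binary. Suppose that every edge of positive cost leaves $s$ or enters $t$. Then the flow list for nonnegative values has $O(m^2)$ pairs and can be computed exactly in NC.*

**Proof:** Edges entering $s$ or leaving $t$ can be discarded. An edge from $s$ to $t$ contributes its own pair to the list, so set such edges aside.

Let $\alpha_1<\alpha_2<\cdots$ be the distinct costs of edges leaving $s$. Let $\gamma_1<\gamma_2<\cdots$ be those of edges entering $t$. Let $M(i,j)$ be the maximum flow value when only source edges of cost at most $\alpha_i$ and sink edges of cost at most $\gamma_j$ may be used. Put $M(0,j)=M(i,0)=0$. Compute all these values by Theorem 3.6, and set
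$$\Delta_{ij}=M(i,j)-M(i-1,j)-M(i,j-1)+M(i-1,j-1).$$

For $\mu\ge0$, let $g(\mu)$ be the maximum of $\mu\cdot\mathrm{value}(f)-\mathrm{cost}(f)$ over all flows $f$. Write $x^+=\max\{x,0\}$. By linear programming duality,
$$g(\mu)=\min_{\pi(s)=0,\ \pi(t)=\mu}\ \sum_{e=(y,z)}u(e)\big(\pi(z)-\pi(y)-c(e)\big)^+.$$

Let $G_\theta$ keep the source edges of cost below $\theta$, the sink edges of cost at most $\mu-\theta$, and all other edges. The sum above is the integral, over $\theta$, of the capacity in $G_\theta$ of the cut $\{s\}\cup\{y\ne s,t:\pi(y)<\theta\}$.

As $\theta$ grows, source capacities increase and sink capacities decrease. Minimum cuts can therefore be chosen nested [11], with $\{s\}$ for $\theta\le0$ and $V-t$ for $\theta>\mu$. One potential $\pi$ then realizes them all, apart from finitely many $\theta$. So $g(\mu)$ is the integral of the maximum flow value of $G_\theta$:
$$g(\mu)=\int\sum_{i,j}\Delta_{ij}\,[\alpha_i<\theta\le\mu-\gamma_j]\,d\theta=\sum_{i,j}\Delta_{ij}(\mu-\alpha_i-\gamma_j)^+.$$

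On the other hand, a flow list with lengths $w_a$ and slopes $c_a$ has $g(\mu)=\sum_aw_a(\mu-c_a)^+$. Hence the length at slope $c$ is the sum of the $\Delta_{ij}$ with $\alpha_i+\gamma_j=c$. Sorting and prefix sums produce the list. ♣

**Remark 1.** The decomposition does not depend on the numerical data. Thus, for each $K_h$-minor-free graph and each bit length, we can construct in polynomial time a Boolean circuit of polylogarithmic depth that solves max-flow on that graph for all capacities of that length. By [12], circuits of polynomial size and polylogarithmic depth do not exist for all graphs unless P is contained in nonuniform NC. In this sense, and under this assumption, max-flow is parallelizable on a minor-closed class exactly when the class omits some graph.

**Remark 2.** The proof of Theorem 4.1 uses the excluded minor only to find feasible flows. So an NC approximation scheme for min-cost flow with nonnegative costs exists on every class of graphs for which feasible flows can be found in NC.
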